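# Tight Iteration Bounds for the Separating Plane Method with Additional Clipping on Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The separating plane algorithm and its version with additional clipping are analysed on a maximum of $m$ affine functions of $n$ variables. If the stored cuts are vertex solutions of the linear subproblems, the worst-case number of iterations of either method is $\Theta(m^{\lceil n/2\rceil})$ for every fixed $n$, and $2^{\Theta(m)}$ when $n$ is unrestricted. The exponential examples necessarily have very long coefficients. A lower bound $2^{\Omega(\sqrt m)}$ persists when the starting point and a minimizer have norm one. It is also shown that clipping can be harmful. On a function of three variables the standard algorithm stops within $m$ iterations, while the clipped one makes $\lfloor m^2/4\rfloor$ cuts without improving the initial value. For vertex cuts this count is the largest possible up to a factor $2+o(1)$, and it cannot occur in smaller dimension for large $m$.

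**Key–Words:** Non-smooth optimization, separating plane algorithms, piecewise linear functions, lower bounds, upper bound theorem

## 1 Introduction

Let $f$ be a maximum of at most $m$ affine functions on $\mathbb R^n$, called its pieces, and suppose that $f$ is bounded below. We study the problem

$$f_*=\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\max_{i}\,(g_i\cdot x-c_i). \tag{1}$$

The pieces are not given in advance. An oracle returns a piece that is active at the point of the query. Kelley's cutting-plane method [5] solves (1) in at most $m+1$ calls, since every call reveals a new piece or proves optimality.

The separating plane algorithm (SPA) of Nurminski [2] computes $f^*(0)=-f_*$ by projecting onto inner approximations of the epigraph of the conjugate function. Versions with limited memory and with several auxiliary cuts appear in [3, 4]. Vorontsova [1] proposed to clip the epigraph at a level found by linear programming. She gave a convergence theorem and experiments in which clipping reduces the number of iterations. We know of no earlier bound in terms of $m$ for either method.

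In this paper the worst case of both methods on problem (1) is determined. Arithmetic is exact, and an iteration includes an exact projection and an exact line search. The upper bounds assume that the cuts are vertex solutions of the subproblems. The lower bounds hold for all solutions.

1. For $m\ge5n$ the largest number of iterations of either method lies between $(m/50n)^{\lceil n/2\rceil}$ and $(356m/n)^{\lceil n/2\rceil}$. For unrestricted $n$ and large $m$ it lies between $1.3^m$ and $2^m+m^2$ (Corollary 1). The lower bounds remain true if all pieces are disclosed at the start.
2. Exponential behaviour requires ill-conditioned data (Theorem 1). It does not require a distant minimizer: $2^{\Omega(\sqrt m)}$ iterations can take place inside the unit ball (Theorem 3).
3. Clipping raises the worst-case number of cutting iterations from at most $m-1$ to $\Theta(m^2)$ precisely when $n\ge3$. In the example the standard SPA stops within $m$ iterations (Theorems 1 and 4).

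Several ideas come from earlier work. The iterations that do not cut are steps of the Newton–Dinkelbach method, which is strongly polynomial on linear 0/1 problems [6, 7]. The exponent $\lceil n/2\rceil$ is that of McMullen's upper bound theorem [8] and of the maximal shadows of Amenta and Ziegler [9]. Regularization paths can have exponentially many segments [10], but this alone gives no lower bound for SPA, which can jump over segments. To prevent jumps we fold a hyperbola. The folding adapts the polyhedral approximation of Ben-Tal and Nemirovski [11] and the recursion used against interior point methods by Allamigeon, Benchimol, Gaubert and Joswig [12]. The third result is related to the difference between aggregated and separate cuts in decomposition methods [13].

Sect. 2 states the algorithm, and Sect. 3 proves the upper bounds. The examples are constructed in Sect. 4. Conclusions are drawn in Sect. 5.

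## 2 Algorithm

We identify a point $(g,c)\in\mathbb R^{n+1}$ with the affine function $\ell(x)=g\cdot x-c$. Then

$$E=\operatorname{epi}f^*=\operatorname{co}\{(g_i,c_i)\}+\{0\}\times\mathbb R_+$$

is the set of affine minorants of $f$. It has at most $m$ vertices. As in the convergence proof of [1], the inner approximation contains a point $(0,\Omega)$ with $\Omega>f^*(0)$. The algorithmic scheme is the following.

*Step 0.* Given $x_0$, store a cut $\ell_0\in E$ with $\ell_0(x_0)=f(x_0)$. Put $k=1$.

*Step 1.* Compute the record $U_k=\min_{j<k}f(x_j)$ and put $\omega_k=-U_k$.

*Step 2.* Let $z_k$ be the vector from $(0,\omega_k)$ to its projection onto $D_k=\operatorname{co}\{(0,\Omega),\ell_0,\dots,\ell_{k-1}\}$. If $z_k=0$, stop. In that case the constant $U_k$ is a minorant of $f$, so the record is optimal.

*Step 3.* Compute the trial point $y_k=-z_k(1{:}n)/z_k(n+1)$.

*Step 4.* Compute the clipping level

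$$v_k=\min\{c:(0,c)\in\operatorname{co}\{\ell_0,\dots,\ell_{k-1}\}\}=-\inf_x\max_{j<k}\ell_j(x).$$

Put $v_k=+\infty$ if this linear program is infeasible.

*Step 5.* Let $\theta_k$ minimize $\varphi(\theta)=(f(\theta y_k)+v_k)/\theta$ on $(0,1]$, with $\theta_k=1$ if $v_k=+\infty$. Put $x_k=\theta_ky_k$.

*Step 6.* Store a solution $\ell_k$ of the clipped problem

$$\max\{\ell(y_k):\ \ell\in E,\ \ell(0)\ge-v_k\}. \tag{2}$$

Increase $k$ and return to Step 1.

The standard SPA is obtained by taking $v_k=+\infty$ throughout. In both methods the levels are non-increasing and $v_k\ge-f_*$.

For finite $v_k$, linear programming duality shows that the value of (2) is $\min\varphi-v_k$; this is formula (5) of [1]. Every feasible $\ell$ satisfies

$$\ell(y_k)=\ell(x_k)/\theta_k-(1/\theta_k-1)\,\ell(0)\le\varphi(\theta_k)-v_k .$$

Hence $\ell_k(x_k)=f(x_k)$, and the slope of $\ell_k$ is a subgradient at $x_k$. Since $f+v_k\ge0$, we also get

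$$\ell_k(y_k)\ge f(x_k). \tag{3}$$

This inequality is trivial for $v_k=+\infty$.

The scheme in [1] is derived from (2), but its Step 7 allows any subgradient at $x_k$. Sect. 4.4 shows that this freedom can destroy convergence, so we require a solution of (2).

A run is called *basic* if $\ell_0$ is a vertex of $E$ and every later $\ell_k$ is a vertex of the feasible set of (2). Step 0 is not counted as an iteration.

## 3 Complexity Analysis

All norms are Euclidean. Put

$$r(x)=\sqrt{1+\|x\|^2},\qquad \rho_k=\|z_k\|,\qquad M_k=\max\{-\Omega,\ell_0,\dots,\ell_{k-1}\}\le f .$$

**Lemma 1** *If $z_k\ne0$, then $z_k(n+1)>0$ and*

$$M_k(x)+\rho_kr(x)\ge U_k\quad\text{for all }x,$$

*with equality exactly at $x=y_k$. Thus $y_k$ is the unique maximizer of $(U_k-M_k)/r$, and the maximum is $\rho_k$.*

**Proof:** By the projection property, $\langle z_k,\ell-(0,\omega_k)\rangle\ge\rho_k^2$ for all $\ell\in D_k$. The choice $\ell=(0,\Omega)$ gives $z_k(n+1)>0$. Since $\langle(-x,1),\ell-(0,\omega_k)\rangle=U_k-\ell(x)$, we have

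$$U_k-M_k(x)=\min_{\ell\in D_k}\langle(-x,1),\ell-(0,\omega_k)\rangle\le\langle(-x,1),z_k\rangle\le\rho_kr(x).$$

The last inequality is an equality only if $(-x,1)$ is a positive multiple of $z_k$, that is, if $x=y_k$. For this $x$ the first inequality is also an equality, by the projection property. □

Call iteration $k$ *cutting* if $\ell_k(y_k)>M_k(y_k)$, and *idle* otherwise.

**Lemma 2** *At an idle iteration $x_k=y_k$. This point minimizes $f+\rho_kr$, and $f(x_k)+\rho_kr(x_k)=U_k$.*

**Proof:** By (3), $M_k(x_k)\le f(x_k)\le\ell_k(y_k)\le M_k(y_k)$. Moreover $r(x_k)\le r(y_k)$. Lemma 1 forces $x_k=y_k$ and hence $f(x_k)=M_k(x_k)$. It remains to use $f\ge M_k$. □

For non-constant $f$, let $G=\max_i\|g_i\|$ and let $x^*$ be a minimizer of least norm. Let $\mu(f)$ be the least norm of a subgradient at a non-optimal point. It is positive, because $f$ has finitely many subdifferentials. Put $\kappa=G\,r(x^*)/\mu(f)\ge1$.

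**Theorem 1** *Every basic run of either method stops, and the following bounds hold.*

*(a) The standard SPA makes at most $m-1$ cutting iterations. The clipped SPA makes fewer than $m(m+1)/2$, and fewer than $4m$ if $n\le2$.*

*(b) The number of idle iterations is at most $\min\bigl\{2^m,\ 2^{n+2}\binom{m+n+2}{\lceil n/2\rceil}\bigr\}$.*

*(c) For non-constant $f$ it is also at most $4+\log_4\kappa$.*

**Proof:** (a) Consider a cutting iteration $k$. Two cases can occur.

*Case 1:* $\ell_k$ is a vertex of $E$. It has not been stored before, so this case occurs at most $m-1$ times. It is the only case for the standard SPA.

*Case 2:* $\ell_k$ is the point where an edge of $E$ crosses the level $c=v_k$ in its relative interior. The lower end of the edge is feasible in (2). Therefore $\ell(y_k)$ does not decrease as $\ell$ moves up the edge, and in particular the edge is not a vertical ray.

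Suppose that the same edge occurred in Case 2 at an iteration $j<k$. Then $v_j\ge v_k$, so $M_k(y_k)\ge\ell_j(y_k)\ge\ell_k(y_k)$, a contradiction. Thus each bounded edge occurs at most once.

There are at most $\binom m2$ bounded edges. They lie on the graph of $f^*$, so for $n\le2$ they form a planar graph, which has at most $3m$ edges.

(b) Let $k$ be idle. Let $A$ be the affine subspace on which all pieces active at $x_k$ coincide, and let $h$ be their common value on $A$. Denote by $a$ the point of $A$ of least norm.

On $A$ we have $f=h$ near $x_k$. By Lemma 2, the derivative of $h+\rho_kr$ at $x_k$ in the direction $a-x_k$ vanishes. Since $x_k\cdot a=\|a\|^2$, this says that

$$h(a)=f(x_k)+\rho_k\,\frac{r(x_k)^2-r(a)^2}{r(x_k)}\in[\,f(x_k),U_k)=[U_{k+1},U_k).$$

The number $h(a)$ depends only on the set of active pieces, and the intervals $[U_{k+1},U_k)$ are disjoint. So different idle iterations have different active sets.

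There are at most $2^m$ active sets, and they correspond to distinct faces of $\operatorname{epi}f$. Intersect $\operatorname{epi}f$ with a simplex whose interior meets the relative interior of every face. This gives a polytope of dimension $n+1$ with at most $m+n+2$ facets. By the upper bound theorem [8], a $d$-polytope with at most $M$ facets has at most $2^{d+1}\binom M{\lfloor d/2\rfloor}$ non-empty faces. This proves (b).

(c) We use the usual estimate for the Newton–Dinkelbach method; see [7, Lemma 3.1]. Number the idle iterations $1,\dots,J$, and write $f_j,r_j,\rho_j$ for the corresponding values of $f(x_k),r(x_k),\rho_k$. We may assume $J\ge3$. Lemma 2 gives

$$f_{j+1}+\rho_jr_{j+1}\ge f_j+\rho_jr_j,\qquad f_j\ge f_{j+1}+\rho_{j+1}r_{j+1}.$$

Hence $r_j/r_{j+1}+\rho_{j+1}/\rho_j\le1$. So $r_j$ increases, and $\rho_j/r_j$ falls by a factor of at least four at each step. Also $\rho_2r_2\le f_1-f_2\le2Gr_2$.

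The point of idle iteration $J-1$ is not optimal and minimizes $f+\rho_{J-1}r$. Therefore $\rho_{J-1}\ge\mu(f)$ and $r_{J-1}\le r(x^*)$. It follows that $\mu(f)/r(x^*)\le2G\cdot4^{3-J}$. □

For rational data, Cramer's rule shows that $\log\kappa$ is polynomial in the bit length. So exponentially long basic runs require exponentially long coefficients.

## 4 Worst-Case Examples

In Sects. 4.1–4.3 the functions are non-negative, and any $\Omega\ge1$ may be used.

### 4.1 A folded hyperbola

We first approximate the geometric mean over a wide range by a few linear inequalities.

**Lemma 3** *Let $q\ge2$ and $s\ge1$ be integers. There is a function $H:\mathbb R^2\to\mathbb R$, non-decreasing in both arguments, with*

$$\sqrt{ab}\le H(a,b)\le2^{s+1}\sqrt{ab}\qquad\text{if } a,b>0,\ |\log_2(a/b)|\le2q^s. \tag{4}$$

*Moreover, there is a system of $s(q+1)$ homogeneous linear inequalities in $(a,b,t,\zeta)$, $\zeta\in\mathbb R^{2s-2}$, that is solvable in $\zeta$ if and only if $t\le H(a,b)$. Increasing $a$ or $b$ relaxes every inequality or leaves it unchanged.*

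**Proof:** For $j=1,\dots,s$ and $i=0,\dots,q$ put $T_j=2q^{s-j}$, $\tau_{ji}=(i-q/2)T_j$ and

$$\Lambda_{ji}(u,w)=2^{-T_j/2}\,(2^{-\tau_{ji}}u+2^{\tau_{ji}}w).$$

Starting from $(u_0,w_0)=(a,b)$, define

$$u_j=\min_{i\text{ even}}\Lambda_{ji}(u_{j-1},w_{j-1}),\qquad w_j=\min_{i\text{ odd}}\Lambda_{ji}(u_{j-1},w_{j-1}),$$

and let $H=2\min\{u_s,w_s\}$.

To obtain the system, replace each of these equations by the inequalities "$\le$" and substitute $u_s=w_s=t/2$. All coefficients of the $\Lambda_{ji}$ are positive, so the system has the stated properties.

It remains to prove (4). Write $u_j=P_j2^{\xi_j}$ and $w_j=P_j2^{-\xi_j}$, and put $\chi(\xi)=2^\xi+2^{-\xi}$. Then

$$\Lambda_{ji}(u_{j-1},w_{j-1})=P_{j-1}2^{-T_j/2}\chi(\xi_{j-1}-\tau_{ji}).$$

Suppose that $|\xi_{j-1}|\le qT_j/2$, as is true for $j=1$. Then $\xi_{j-1}$ lies between two consecutive points $\tau_{ji}$, at distances $\delta$ and $T_j-\delta$ from them. One of the two indices is even and the other is odd. Hence $u_j$ and $w_j$ are, in some order,

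$$P_{j-1}2^{-T_j/2}\chi(\delta)\quad\text{and}\quad P_{j-1}2^{-T_j/2}\chi(T_j-\delta).$$

Since $2^{|\xi|}\le\chi(\xi)\le2^{|\xi|+1}$, we get $P_{j-1}\le P_j\le2P_{j-1}$. Both ratios $u_j/w_j$ and $w_j/u_j$ are at most $\chi(T_j)/2\le2^{T_j}$. So $|\xi_j|\le T_j/2$, and the induction continues. At the end $|\xi_s|\le1$, whence $P_s\le H\le2P_s$. □

The next lemma turns such systems into objective functions.

**Lemma 4** *Consider $m'$ inequalities $\lambda_i(x)\le\gamma_ib$, where $\lambda_i$ is affine and $\gamma_i\ge0$. Let finitely many pairs $(R,\beta)$ with $\beta>0$ be given, such that there is no solution with $\|x\|\le R$ and $b=\beta$. Then some maximum $F$ of $m'$ affine functions satisfies:*

- *$F(x)\le b$ for every solution $(x,b)$ with $b\ge0$;*
- *$F>\beta$ on the ball $\|x\|\le R$, for every given pair.*

**Proof:** Take $F=\max_i\lambda_i/(\gamma_i+\eta)$ with $\eta>0$. The first property is clear. For each pair, $\max_i(\lambda_i-\gamma_i\beta)$ has a positive minimum on the ball. Choose $\eta$ so that $\eta\beta$ is below this minimum for every pair. □

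**Theorem 2** *Let $q\ge2$, $s\ge1$ and $n\ge2s-1$. There are a function (1) with at most $s(q+1)+2$ pieces and a starting point such that, in every run of either method, $x_k$ is not optimal for $k<q^s/(2s+8)$.*

**Proof:** Put $Q=q^s$, $\Gamma=s+2$ and $\Delta=2\Gamma+4=2s+8$. Take the system of Lemma 3 with $t=1$. Let $x=(a,\zeta)$, adding unused coordinates if $n>2s-1$.

By (4), for each $j=0,\dots,Q$ the system has a solution with $a=2^j$ and $b=2^{-j}$. Fix one and call its $x$-part $\hat x_j$. Rescale the variable $\zeta$ so that all these points have $\|\zeta\|\le1$.

Again by (4), $H(2^{j-\Gamma},2^{-j-\Gamma})\le1/2$. So there is no solution with $a\le2^{j-\Gamma}$ and $b=2^{-j-\Gamma}$. Let $F$ be given by Lemma 4, and define

$$f(x)=\max\{F(x),\ \varepsilon a,\ 0\},\qquad\varepsilon=2^{-2Q-4}.$$

For $j=0,\dots,Q$ we then have

$$r(\hat x_j)\le2^{j+1},\qquad f(\hat x_j)\le2^{-j}, \tag{5}$$

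$$f(x)>2^{-j-\Gamma}\quad\text{if }\|x\|\le2^{j-\Gamma}. \tag{6}$$

Obtain $x_0$ from $\hat x_1$ by raising its first coordinate to $1/\varepsilon$. It is still a solution with $b=1/2$, so $F(x_0)\le1/2$. Therefore $U_1=1$ and $\ell_0=\varepsilon a$. Consequently $M_k\ge-\varepsilon r$ for all $k$.

Suppose that $U_k\ge2^{-j}$, where $j=(k-1)\Delta$ and $j+\Delta<Q$. By (5), $f(\hat x_{j+1})\le U_k/2$. So the method does not stop, and Lemma 1 gives

$$\rho_k\ge\frac{U_k}{2r(\hat x_{j+1})}\ge2^{-j-3}U_k\ge2\varepsilon .$$

On the other hand,

$$\rho_kr(y_k)=U_k-M_k(y_k)\le U_k+\varepsilon r(y_k).$$

Hence $\|x_k\|\le r(y_k)\le2U_k/\rho_k\le2^{j+4}$. Now (6), with index $j+4+\Gamma$, gives $f(x_k)>2^{-j-\Delta}$.

By induction, $U_{k+1}\ge2^{-k\Delta}>2^{-Q}\ge f_*$ whenever $k\Delta<Q$. □

The proof uses only that $\ell_0\le M_k\le f$ and $\|x_k\|\le\|y_k\|$. The bound therefore survives any choice of levels and subgradients, the deletion of any cuts except $\ell_0$, and the addition of any valid cuts. In particular it holds when $M_k=f$ from the first iteration.

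**Corollary 1** *For either method, let $N(n,m)$ be the largest number of iterations in a basic run on a function (1). If $m\ge5n$, then*

$$\Bigl(\frac m{50n}\Bigr)^{\lceil n/2\rceil}\le N(n,m)\le\Bigl(\frac{356\,m}{n}\Bigr)^{\lceil n/2\rceil}.$$

*For all large $m$, $\;1.3^m\le\max_nN(n,m)\le2^m+m^2$.*

**Proof:** Put $s=\lceil n/2\rceil$ and $q=\lfloor(m-2)/s\rfloor-1$. Then $q\ge2$ and $q\ge m/(5s)$. Since $2s+8\le10^s$, Theorem 2 gives the first lower bound.

By Theorem 1, the number of idle iterations is at most $16^s(4em/s)^s\le(174m/s)^s$. The number of cutting iterations is at most $4m$ if $s=1$, and at most $m^2\le(4m/s)^s$ if $s\ge2$. The sum is at most $(178m/s)^s$, which gives the first upper bound.

For the last assertion use Theorem 1, and Theorem 2 with $q=3$ and $s=\lfloor(m-2)/4\rfloor$. Note that $3^{1/4}>1.3$. □

### 4.2 An example in the unit ball

The minimizer in Theorem 2 is very far from the origin. Normalizing this distance does not lead to a polynomial bound.

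**Theorem 3** *For every integer $L\ge1$ there is a function (1) with at most $6L^2+2$ pieces and a minimizer of norm one, together with a starting point of norm one, that has the following property. In every run of either method, $x_k$ lies in the unit ball and is not optimal for $k\le2^L/(4L+5)$.*

**Proof:** Put $P=2^L$, $\Gamma=4L+3$ and $\Delta=\Gamma+2$. Apply Lemma 3 with $q=2$ and $s=2L$, and let $h(b)=H(1,b)$. Then

$$\sqrt b\le h(b)\le2^{2L+1}\sqrt b\qquad\text{for }|\log_2b|\le2P^2 .$$

By induction on $l$, the $l$-th iterate of $h$ satisfies $b^{2^{-l}}\le h^l(b)\le2^{4L+2}b^{2^{-l}}$ for $2^{-P^2}\le b\le1$. In particular,

$$2^{-j}\le h^L(2^{-jP})<2^{\Gamma-j},\qquad j=0,\dots,P. \tag{7}$$

Chain $L$ copies of the system of Lemma 3 to express $b_l\le h(b_{l-1})$, where $b_0=b$ and $b_L=1-a$. These $6L^2$ inequalities are solvable if and only if $1-a\le h^L(b)$. Collect $a$ and all auxiliary variables in a vector $x$.

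By (7), for $j=0,\dots,P$ there is a solution $\hat x_j$ with $a=1-2^{-j}$ and $b=2^{-jP}$. Rescale the auxiliary variables so that their squared norm is at most $2^{-P}$ in each $\hat x_j$. The vector $e_1$, which has $a=1$ and all auxiliary variables zero, is a solution with $b=0$.

Lemma 4 and (7) give $F$ with $F(e_1)\le0$, $F(\hat x_j)\le2^{-jP}$ and

$$F(x)>2^{-jP}\quad\text{if }\|x\|\le1-2^{\Gamma-j},\quad\Gamma\le j\le P. \tag{8}$$

Add one variable $w$ and put $f(x,w)=\max\{|w|,\alpha F(x)\}$, where $0<\alpha<1$ and $\alpha F(0)<1$. The minimum is $0$, and it is attained at $(e_1,0)$.

Start at $(0,1)$. Then $\ell_0=w$ and $U_1=1$. Lemma 1 gives $y_1=(0,-1)$. The linear program of Step 4 is infeasible, so $\ell_1=-w$ and $U_2=1$. Thus $M_k\ge0$ for $k\ge2$.

Suppose that $U_k\ge\alpha2^{-jP}$, where $j=(k-2)\Delta$ and $j+\Delta\le P$. Put $\delta=2^{-j}$, so that $\delta\ge2^{9-P}$. We have

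$$f(\hat x_{j+1},0)\le2^{-P}U_k,\qquad r(\hat x_{j+1})^2\le2-3\delta/4+2^{-P}.$$

Lemma 1 yields $r(y_k)\le U_k/\rho_k\le r(\hat x_{j+1})/(1-2^{-P})$. Since $(1-2^{-P})^{-2}\le1+3\cdot2^{-P}$, it follows that

$$r(y_k)^2\le2-3\delta/4+7\cdot2^{-P}\le2-\delta/2 .$$

Hence $\|x_k\|\le\|y_k\|\le1-2^{-j-2}$. By (8), $f(x_k)>\alpha2^{-(j+\Delta)P}$. The induction covers all $k\ge2$ with $(k-1)\Delta\le P$. □

### 4.3 An example in which clipping is harmful

At a kink, the clipped method stores a mixture of two pieces and does not store the pieces themselves. We now make it collect a constant fraction of all pairs.

**Theorem 4** *For every $m\ge5$ there are a maximum of $m$ affine functions on $\mathbb R^3$ and a non-optimal starting point with the following properties.*

*(a) Every run of the clipped SPA begins with $\lfloor m^2/4\rfloor$ cutting iterations, none of which improves the initial value.*

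*(b) Every basic run of the standard SPA stops after at most $m$ iterations.*

**Proof:** Put $p=\lfloor m/2\rfloor$ and $q=\lceil m/2\rceil-2$. For $j=1,\dots,p$ let

$$\lambda_j=p+1-j,\qquad\alpha_j=\bigl(4(p+1)3^q\bigr)^{1-j},\qquad d=q3^q+p,\qquad d_j=d-\lambda_j .$$

Thus $d_j=q3^q+j-1$. In the coordinates $x=(t,u,w)$ define

$$A_j=\alpha_j(1-\lambda_jt),\qquad B_0=2(dt-u-1),$$

$$B_i=dt-u+3^{-i}(it-w)-1,\qquad i=1,\dots,q.$$

The objective function is

$$f=\varepsilon t+F,\qquad F=\max\{0,A_1,\dots,A_p,B_0,\dots,B_q\},$$

where $\varepsilon>0$ is sufficiently small. It has $p+q+2=m$ pieces.

Fix $u_0$ so large that all $A_j$ and $B_i$ are negative at both $x_0=(2,u_0,0)$ and $\bar x=(3/2,u_0,0)$. Then $U_1=2\varepsilon$ and $\ell_0=\varepsilon t$. For $\varepsilon\le\alpha_p$ we have $f\ge\varepsilon t+\max\{0,A_p\}\ge\varepsilon$, with equality at $t=1$ for large $u$. So $f_*=\varepsilon$.

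*Proof of (b).* Let $k$ be idle. By Lemma 2, $x_k$ minimizes $F+\varepsilon t+\rho_kr$, and $\rho_k\le U_k-f_*\le\varepsilon$. So $F$ has a subgradient of norm at most $2\varepsilon$ at $x_k$. For $2\varepsilon<\mu(F)$ this implies $F(x_k)=0$, and hence $t\ge1$ at $x_k$.

If $t>1$, then $F$ also vanishes at $x_k/t$, where both $f$ and $r$ are smaller. Thus $t=1$ and $x_k$ is optimal. Every idle iteration lowers the record, so there is at most one. Theorem 1(a) completes the proof of (b).

*Proof of (a).* By Lemma 1, $y_1=(-1/2,0,0)$. The linear program of Step 4 is infeasible, so $\ell_1=\varepsilon t+A_1$. This iteration is cutting and does not improve the record. For the later iterations we describe a limit process and then compare the actual run with it.

*The limit process.* Put $\bar\ell_1=A_1$. For $k\ge2$:

- let $\bar y_k$ maximize $(2-t)/r(x)$ on $P_k=\{x:\bar\ell_1(x),\dots,\bar\ell_{k-1}(x)\le0\}$;
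- let $\bar\ell_k$ maximize $\ell(\bar y_k)$ over the affine minorants $\ell$ of $F$ with $\ell(0)\ge0$.

For $t>0$ write $\eta=u/t$ and $\sigma=w/t$. Put $\psi_0=0$, and $\psi_i(\sigma)=3^{-i}(i-\sigma)$ for $i\ge1$. Note that $\psi_i(\sigma)\le1/3$ for $\sigma\ge0$, and $\psi_i(q)\le0$. The convex combination of $B_i$ and $A_j$ that vanishes at the origin is

$$C_{ij}=\gamma_{ij}\,t\,\bigl(d_j-\eta+\psi_i(\sigma)\bigr),\qquad\gamma_{0j}=\frac{2\alpha_j}{2+\alpha_j},\quad\gamma_{ij}=\frac{\alpha_j}{1+\alpha_j}\ \ (i\ge1).$$

All $\gamma_{ij}$ lie in $[\alpha_j/2,\alpha_j)$. Every maximizer in the definition of $\bar\ell_k$ is a convex combination of $0$, the $A_j$ and the $C_{ij}$. So it suffices to compare these functions.

We claim that the first $p(q+2)$ cuts are

$$A_j,\ C_{0j},\ C_{1j},\dots,C_{qj}\qquad(j=1,\dots,p), \tag{9}$$

that all the maximizers are unique, and that $\bar\ell_k(\bar y_k)>0$. Write $X(j;\eta,\sigma)=(1,\eta,\sigma)/\lambda_j$. The trial points are as follows.

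| Row | Trial point | Cut | Value of the cut divided by $t$ |
|---|---|---|---|
| 1 | $X(j-1;d_{j-1},q)$, $j\ge2$ | $A_j$ | $\alpha_j$ |
| 2 | $X(1;0,0)$ | $C_{01}$ | $2d_1/3$ |
| 3 | $X(j;d_{j-1},q)$, $j\ge2$ | $C_{0j}$ | $\gamma_{0j}$ |
| 4 | $X(j;d_j,i-1)$, $1\le i\le q$ | $C_{ij}$ | $3^{-i}\gamma_{ij}$ |

First we check the trial points. After an initial part of (9), the set $P_k$ is given by a bound $t\ge1/\lambda_j$ and by constraints on $(\eta,\sigma)$ alone. Since $r^2=1+t^2(1+\eta^2+\sigma^2)$, the maximizer has the least $t$ and the shortest feasible vector $(\eta,\sigma)$. A cut $A_j$ therefore changes only $t$.

After $C_{0j},\dots,C_{ij}$ have been stored, the point $(\eta,\sigma)=(d_j,i)$ is feasible. Indeed, $\psi_{i'}(i)\le0$ for $i'\le i$, and $d_l+1/3<d_j$ for $l<j$. For $i=0$ it is clearly the shortest feasible vector. For $i\ge1$ we have

$$(d_j,i)=(d_j-i3^i)\,(1,0)+i3^i\,(1,3^{-i}).$$

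This is a non-negative combination of the inward normals of the active constraints $C_{0j}\le0$ and $C_{ij}\le0$. So the vector is again the shortest.

Next we check the cuts. At $X(j';\eta,\sigma)$ we have $A_l/t=\alpha_l(l-j')$. Compare the listed cut with the other functions $A_l$ and $C_{i'l}$, dividing all values by $t$. In row 2 take $j=1$.

*Case $l<j$.* All values are non-positive.

*Case $l>j$.* In rows 1, 3 and 4 the values are at most $(p+1)\alpha_{j+1}=3^{-q}\alpha_j/4$, while the listed value is at least twice as large. In row 2 they are at most $\alpha_2(d_1+p)\le d_1/12$.

*Case $l=j$.* In row 1, $C_{i'j}/t\le\gamma_{i'j}<\alpha_j$. In the other rows $A_j=0$, and the remaining functions are handled as follows.

- In row 2, $C_{i'1}/t\le(d_1+1/3)/2<2d_1/3$ for $i'\ge1$.
- In row 3, $C_{i'j}/t\le\gamma_{i'j}<\gamma_{0j}$ for $i'\ge1$.
- In row 4, $C_{0j}=0$, the factors $\gamma_{1j},\dots,\gamma_{qj}$ are equal, and $\psi_{i'}(i-1)=3^{-i'}(i'-i+1)$ has its unique maximum at $i'=i$.

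This proves the claim.

*Comparison with the actual run.* Take any sequence $\varepsilon\to0$ and any corresponding runs. We show by induction on $k=2,\dots,p(q+2)$ that $y_k\to\bar y_k$ and $\ell_k-\varepsilon t\to\bar\ell_k$. We also show that, for small $\varepsilon$, iteration $k$ is cutting and $U_{k+1}=2\varepsilon$.

Put $\Phi=\max\{0,\ell_1-\varepsilon t,\dots,\ell_{k-1}-\varepsilon t\}$. Then $\max\{0,A_1\}\le\Phi\le F$. It follows that $M_k=\varepsilon t+\Phi\ge0$ and $-2\varepsilon\le v_k\le0$.

By Lemma 1, $y_k$ maximizes $(2-t-\Phi/\varepsilon)/r$. The numerator is at most $2$, and it equals $1/2$ at $\bar x$. Hence the points $y_k$ are bounded and $\Phi(y_k)\to0$. So every limit point of $y_k$ lies in $P_k$.

If $\bar\ell_1,\dots,\bar\ell_{k-1}$ are all negative at $x$, then $\Phi(x)=0$ for small $\varepsilon$. The value of $(2-t)/r$ at $y_k$ is then at least its value at $x$. Such points $x$ are dense in $P_k$, because $\bar x$ is one of them. So every limit point of $y_k$ maximizes $(2-t)/r$ on $P_k$, and $y_k\to\bar y_k$.

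The function $\ell_k-\varepsilon t$ maximizes $\ell(y_k)$ over the minorants of $F$ with $\ell(0)\ge-v_k$. These sets lie in the compact set of minorants with $\ell(0)\ge0$. Every element of the latter set is a limit of their elements: mix it with a small multiple of $A_1$, for which $A_1(0)=1$. Uniqueness of $\bar\ell_k$ gives $\ell_k-\varepsilon t\to\bar\ell_k$. In particular,

$$\ell_k(y_k)-M_k(y_k)\to\bar\ell_k(\bar y_k)>0,$$

so the iteration is cutting.

Finally, $F(0)=1$, and $F(\theta\bar y_k)\ge\theta\bar\ell_k(\bar y_k)>0$ for $0<\theta\le1$. Thus $F$ has a positive minimum on the segment $[0,\bar y_k]$. Since $x_k\in[0,y_k]$, we get $f(x_k)>2\varepsilon$ for small $\varepsilon$.

The induction is complete. As the sequence and the runs were arbitrary, the assertion holds for every run once $\varepsilon$ is small enough. It remains to note that $p(q+2)=\lfloor m^2/4\rfloor$. □

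The proof uses only that the levels $v_k$, $k\ge2$, are non-positive and tend to zero. Replacing them by the best possible level $f^*(0)=-\varepsilon$ would not help.

### 4.4 The choice of the subgradient

The last example explains the requirement in Step 6. Suppose that the method stores the first active piece at $x_k$, as Step 7 of [1] permits. Take

$$f(t,u)=\max\{t-2,\ -t,\ 7t-7u-4\},\qquad x_0=(2,2),\qquad\Omega\ge3 .$$

Here $f(0)=0$ and $f_*=-1$. We get $\ell_0=t-2$, $x_1=(-1/2,0)$ and $\ell_1=-t$. Then $M_2=|t-1|-1$ and $v_2=1$.

For either of the records $0$ and $-1/2$, Lemma 1 gives the trial point $(1,0)$. The function $\varphi(\theta)=\max\{1/\theta-1,\ 7-3/\theta\}$ has its minimum at $\theta=1/2$. At $(1/2,0)$ the oracle returns $-t$ again.

Therefore $x_k=(1/2,0)$ and $f(x_k)=-1/2>f_*$ for all $k\ge2$. So Theorem 1 of [1] is not valid for arbitrary subgradients.

## 5 Conclusions

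With vertex cuts, both separating plane methods stop on every function (1). In each fixed dimension their worst-case iteration count has the same order as the largest possible number of faces of $\operatorname{epi}f$. Clipping does not lower this order, and from dimension three on it can square the number of cuts.

Both effects are removed by one additional oracle call per iteration, made at a minimizer of $M_k$, if the returned piece is stored. That piece is new unless the point is optimal, so a minimizer is found within $m$ iterations.

Two gaps remain. For the normalized problems of Theorem 3 the worst case lies between $2^{\Omega(\sqrt m)}$ and $2^{O(m)}$. The leading constant in the number of cutting iterations lies between $1/4$ and $1/2$.
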